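# Sharp Regularity of the Square Root Multiplier in Nondifferentiable Continuous Programming with Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fritz John type duality for continuous programs containing the term $(x^TB(t)x)^{1/2}$ is stated with a piecewise smooth multiplier $\omega$ for that term. We determine its actual regularity along normal extremals. We assume analytic data, the strong Legendre condition and inactive inequality constraints. Equality constraints are allowed if they are affine in the velocity, of full rank and transversal to the kernel of $B$. Then $\omega$ is analytic off a finite set. Where the rank of $B$ is locally constant, $\omega$ has one-sided limits and approaches them at the rate $|\log|t-t_0||^{-1/2}$. This rate is attained, for an open set of boundary values, by a strictly convex planar problem with constant coefficients. The dual of that problem has no gap, but it has no optimal solution with a piecewise Hölder multiplier.

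**Key words:** Fritz John type duality; Square root term; Regularity of multipliers; Junction points; Natural boundary conditions

## 1. INTRODUCTION

A strong duality theorem in continuous programming asserts that two values agree and that the dual value is attained in a given class of functions. Chandra *et al.* [1] studied problems whose integrand contains $(x^TB(t)x)^{1/2}$. Husain *et al.* [2], following Weir and Mond [3], formulated a Fritz John type dual for them. In Theorems 1 and 3 of [2], the multiplier $\omega$ of the square root is piecewise smooth. Convex analysis supplies only a measurable multiplier, so two questions arise. Are there finitely many junctions with the set where the square root vanishes? How does $\omega$ behave at a junction?

For problems of higher order the behaviour can be bad. Berkovitz and Pollard [4] found infinitely many junctions, and Zelikin and Borisov [5] describe extremals that spiral. Agrachev and Motta [6] obtain piecewise regularity for a class of nonsmooth Hamiltonians, provided that the extremal avoids a degenerate set. Andersson *et al.* [7] studied the free boundary for $\int(|\nabla x|^2+2|x|)$, whose one-dimensional minimizers leave the origin along exact parabolas. Logarithmic rates are known at singularities of geometric variational problems [8] and of the obstacle problem in several independent variables [9, 10]. We know of no earlier finiteness theorem or sharp rate for the problem of [1, 2].

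In this paper we answer both questions under hypotheses (A1)–(A3) below, with no nondegeneracy assumption at the junctions. There are finitely many junctions, even if the rank of $B$ varies (Theorem 1). Where the rank is locally constant, $\omega$ has one-sided limits with a logarithmic rate of exponent $1/2$ (Theorem 2). The exponent is optimal in every rank at least two (Theorem 3). In this setting, therefore, the strong duality theorem of [2] holds with a piecewise continuous $\omega$ and fails with a piecewise Hölder one (Theorem 4). Natural boundary values are also considered.

The proof of Theorem 2 uses an energy of the type introduced by Weiss [11] and the Lyapunov function method of Haraux and Jendoubi [12]. Lemma 2 is an analogue of the Łojasiewicz exponent $3/4$ found by Gao *et al.* [13] for quadratic functions on a sphere.

## 2. STATEMENT OF THE PROBLEMS AND PRELIMINARIES

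Let $I=[a,b]$, and let $B(t)$ be a symmetric positive semidefinite $n\times n$ matrix. Put $N_t(x)=(x^TB(t)x)^{1/2}$. We consider the following problem.

**(CEP):** Minimize
$$\int_I\{f(t,x,\dot x)+N_t(x)\}\,dt$$
subject to
$$x(a)=\alpha,\qquad x(b)=\beta,\qquad h(t,x,\dot x)=0,\quad t\in I.$$

Here $h$ has $k\ge0$ components. Inequality constraints that are inactive along the arc considered have zero multipliers, so we omit them. The velocity argument is denoted by $v$. A function is *piecewise* of a given class if it extends to a function of that class on each closed interval of a finite partition.

A feasible Lipschitz arc $x$ is a **normal extremal** if there are a bounded measurable $z$ and a measurable $\omega$ such that $p=f_v+h_v^Tz$ is absolutely continuous and, almost everywhere,
$$\dot p=f_x+h_x^Tz+B\omega,\qquad \omega^TB\omega\le1,\qquad x^TB\omega=N_t(x).\tag{1}$$
These are the Fritz John conditions of [2] with objective multiplier $1$. The last two say that $B\omega\in\partial N_t(x)$. Only $B\omega$ matters, so we always take $\omega(t)$ in the range of $B(t)$. If $k=0$, every Lipschitz optimal solution is a normal extremal [14].

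We use two known facts.

(i) (Rellich; see [15, Chapter II, §6].) A real analytic family of symmetric matrices on an interval has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

(ii) (Puiseux expansion; see [16].) A bounded function on $(0,\delta)$ that is definable in the structure $\mathbb R_{\rm an}$ of restricted analytic functions is, near $0$, a convergent power series in $t^{1/q}$ for some integer $q\ge1$.

For analytic $B$, let $K(t)$ be the span of the eigenvectors whose eigenvalues vanish identically. It equals $\ker B(t)$ except at finitely many points. Our hypotheses are the following.

**(A1)** $f$, $h$ and $B$ are real analytic.

**(A2)** $h$ is affine in $v$, $h_v$ has rank $k$, and $f_{vv}$ is positive definite on $\ker h_v$.

**(A3)** $K(t)+\ker h_v(t,x(t))=\mathbb R^n$ for all $t\in I$.

When $k=0$, (A3) is automatic and (A2) is the strong Legendre condition. Below, $C$ and $c_0$ denote positive constants that may change from line to line.

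**Lemma 1 (Reduction):** Let $x$ be a normal extremal, assume (A1)–(A3), and let $t_0\in I$. Near $t_0$ there is an analytic linear change of variables $x=T(t)(y,w)$, with $y\in\mathbb R^r$, such that
$$N_t=\Big(\sum_i\lambda_i(t)y_i^2\Big)^{1/2},$$
where the $\lambda_i\ge0$ are analytic and not identically zero. If the rank of $B$ is constant near $t_0$, we may take $\lambda_i=1$. The function $y$ is $C^{1,1}$ and, for an auxiliary function $\zeta$,
$$M(t,y,\dot y,\zeta)\ddot y=\mu-\Gamma(t,y,\dot y,\zeta),\qquad \dot\zeta=\Theta(t,y,\dot y,\zeta),\qquad \mu\in\partial N_t(y).\tag{2}$$
Here $M,\Gamma,\Theta$ are analytic and $M$ is symmetric positive definite. Moreover $T^TB\omega=(\mu,0)$, and $x,\dot x,z$ are analytic functions of $(t,y,\dot y,\zeta)$.

If also $t_0=0$ and $y(0)=\dot y(0)=0$, then for small $t\ge0$
$$A(t)\ddot y=\mu-c(t)+R,\qquad |R(t)|\le C\Big(|\dot y(t)|+\int_0^t|\dot y|\Big),\tag{3}$$
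with $A$ and $c$ analytic and $A$ symmetric positive definite.

*Proof.* Fact (i) gives $T$. The change of variables preserves (1) and the hypotheses, and it turns $K(t)$ into $\{y=0\}$.

For given $(t,x,p)$, consider the equations $p=f_v+h_v^Tz$, $h=0$. By (A2) they have at most one solution $(v,z)$, and their Jacobian is nonsingular. So the solution is analytic on the open set where it exists. Since $\dot x$ and $z$ are bounded, this set contains $(t,x(t),p(t))$ for every $t$. Thus $\dot x=V(t,x,p)$ with $V$ analytic, and $\dot x$ is Lipschitz.

If the columns of $S$ form a basis of $\ker h_v$, differentiation gives
$$V_p=S(S^Tf_{vv}S)^{-1}S^T.$$
By (A3), the block of $V_p$ belonging to $y$ is positive definite. Call its inverse $M$. We may therefore use $\dot y$ as a local coordinate in place of $p_y$. Put $\zeta=(w,p_w)$. Differentiating $\dot y$ and using (1) gives (2).

Finally, let $\zeta^0$ solve $\dot\zeta^0=\Theta(t,0,0,\zeta^0)$ with $\zeta^0(0)=\zeta(0)$. Put $A=M(t,0,0,\zeta^0)$ and $c=\Gamma(t,0,0,\zeta^0)$. Gronwall's inequality gives $|\zeta-\zeta^0|\le C\int_0^t|\dot y|$. Since $\ddot y$ is bounded, (3) follows. □

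**Lemma 2 (Gradient inequality):** Let $A$ be symmetric positive definite, let $c\in\mathbb R^r$, and put
$$W(U)=U\cdot AU+c\cdot U-|U|.$$
Near every critical point $U_*\ne0$,
$$|W(U)-W(U_*)|\le C|\nabla W(U)|^{4/3}.$$

*Proof.* Choose orthonormal coordinates with $2A=\operatorname{diag}(a_i)$, and put
$$F(U,m)=\tfrac12\sum_i(a_i-m)U_i^2+c\cdot U-\frac1{2m}.$$
At $m=1/|U|$ we have $F=W$, $F_U=\nabla W$ and $F_m=0$. It suffices to prove the inequality for $F$ near $(U_*,m_*)$, where $m_*=1/|U_*|$. We may do so in any smooth coordinates.

Let $\eta$ collect the $U_i$ with $a_i=m_*$. For these indices $c_i=0$, because $U_*$ is critical. For the other indices put $\xi_i=U_i+c_i/(a_i-m)$, and write $\sum'$ for summation over them. With $\sigma=m-m_*$,
$$F=\tfrac12{\sum}'(a_i-m)\xi_i^2-\tfrac12\sigma|\eta|^2+\varphi(m),\qquad \varphi(m)=-{\sum}'\frac{c_i^2}{2(a_i-m)}-\frac1{2m}.$$
Let $\varepsilon$ be the norm of the gradient in the variables $(\xi,\eta,\sigma)$. Then
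$$|\xi|\le C\varepsilon,\qquad |\sigma||\eta|\le\varepsilon,\qquad \big|\varphi'(m)-\tfrac12|\eta|^2\big|\le C\varepsilon .$$
Consequently
$$|F-F(U_*,m_*)|\le C(\varepsilon^2+\varepsilon|\sigma|)+|\varphi(m)-\varphi(m_*)-\sigma\varphi'(m)|.\tag{4}$$

If $\varphi'(m_*)\ne0$, then $\eta\ne0$ at the critical point. So $|\sigma|\le C\varepsilon$, and (4) is $O(\varepsilon^2)$.

Suppose that $\varphi'(m_*)=0$. We have
$$2m^2\varphi'(m)=1-G(1/m),\qquad G(\rho)={\sum}'\frac{c_i^2}{(a_i\rho-1)^2}.$$
Since $G(1/m_*)=1$, some $c_i$ is nonzero, and therefore $G''>0$. Hence $\varphi'$ vanishes at $m_*$ to an order $j\in\{1,2\}$. It follows that
$$|\sigma|^{j+2}\le C\sigma^2|\varphi'(m)|\le C(\sigma^2\varepsilon+\varepsilon^2).$$
Thus $|\sigma|\le C\varepsilon^{2/3}$ if $j=1$, and $|\sigma|\le C\varepsilon^{1/2}$ if $j=2$. The last term of (4) is $O(|\sigma|^{j+1})$. So (4) is $O(\varepsilon^{4/3})$ in the first case and $O(\varepsilon^{3/2})$ in the second. □

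## 3. REGULARITY OF THE MULTIPLIERS

Translation and reversal of time preserve the form of (2). It is therefore enough to work to the right of $t_0=0$.

**Theorem 1 (Finitely many junctions):** Let $x$ be a normal extremal and assume (A1)–(A3). Then $\{t:N_t(x(t))=0\}$ is a finite union of points and closed intervals. After modification on a null set, $z$ and $\omega$ are analytic off a finite subset of $I$, and so is $x$.

*Proof.* We show that if the zeros of $y$ accumulate at $0$ from the right, then $y$ vanishes on some interval $[0,\delta]$.

In this situation $y(0)=\dot y(0)=0$, so (3) holds. Put
$$Y=A^{1/2}y,\qquad \nu=A^{-1/2}(\mu-c),\qquad E(t)=A^{-1/2}(\partial N_t(0)-c).$$
The set $E(t)$ is compact and convex, and $\nu$ maximizes the scalar product with $Y$ over $E(t)$. With a new remainder $R$,
$$\ddot Y=\nu+R,\qquad |R(t)|\le C\Big(|\dot Y(t)|+\int_0^t|\dot Y|\Big).$$
Let $e(t)$ be the point of $E(t)$ nearest to the origin, and put $d=|e|$. Then
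$$\nu\cdot Y\ge e\cdot Y\ge-d|Y|,\qquad \nu\cdot e\ge d^2.\tag{5}$$

The set $\partial N_t(0)$ is the image of the unit ball under $\operatorname{diag}(\lambda_i^{1/2})$. So $e$ is definable in $\mathbb R_{\rm an}$, and fact (ii) leaves two possibilities near $0$. Either $d\equiv0$, or $d$ is comparable to $t^\kappa$ for some $\kappa\ge0$. In the second case the unit vector $\hat e=e/d$ satisfies, for some $\epsilon>0$,
$$|\hat e'|\le Ct^{\epsilon-1},\qquad |\hat e''|\le Ct^{\epsilon-2}.$$

Let $\ell>0$ be a small zero of $Y$, and put $D=\int_0^\ell d\,dt$. Write $\|\cdot\|$ for the norm of $L^2(0,\ell)$. On $[0,\ell]$ we have $|Y|\le\ell^{1/2}\|\dot Y\|$, and also $\int_0^\ell|R|\le C\ell^{1/2}\|\dot Y\|$. Multiplying the equation by $Y$ and using (5) gives
$$\|\dot Y\|^2\le\ell^{1/2}D\|\dot Y\|+C\ell\|\dot Y\|^2.$$
For small $\ell$, therefore,
$$\|\dot Y\|\le2\ell^{1/2}D,\qquad \int_0^\ell|R|\le C\ell D.\tag{6}$$
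If $d\equiv0$, this proves that $Y=0$ on $[0,\ell]$.

We now exclude the second possibility. On each component $(t_1,t_2)$ of $\{Y\ne0\}\cap(0,\ell)$,
$$|Y|''\ge\frac{Y\cdot\ddot Y}{|Y|}\ge-d-|R|,$$
and $|Y|$ vanishes at both ends. The Green function of this interval is at most $t-t_1$. With (6) we obtain
$$|Y(t)|\le2Dt\qquad(0\le t\le\ell).\tag{7}$$

Put $\psi=(1-t/\ell)\hat e$. By (5), (6) and the comparison of $d$ with $t^\kappa$,
$$\int_0^\ell\psi\cdot\ddot Y\ge\int_0^\ell(1-t/\ell)d\,dt-\int_0^\ell|R|\ge(c_0-C\ell)D.$$
On the other hand, integrate by parts twice. The boundary terms vanish, because $\psi(\ell)=Y(\ell)=0$ and because $Y=O(t^2)$, $\dot Y=O(t)$ at $0$. By (7),
$$\int_0^\ell\psi\cdot\ddot Y=\int_0^\ell\psi''\cdot Y\le CD\int_0^\ell t^{\epsilon-1}dt\le C\ell^\epsilon D.$$
Since $D>0$, these estimates are incompatible for small $\ell$.

Thus every point has one-sided punctured neighbourhoods on each of which $y$ is either identically zero or nowhere zero. The $\lambda_i$ have finitely many zeros, so compactness of $I$ gives the first assertion.

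Where $y\ne0$ and all $\lambda_i>0$, we have $\mu=\nabla N_t(y)$, and (2) is an analytic differential equation. On an interval where $y=0$, the function $\zeta$ solves an analytic equation and $\mu=\Gamma(t,0,0,\zeta)$. Finally, $\omega$ is recovered from $\mu$ through the pseudoinverse of $B$, which is analytic where the rank is constant. This gives the second assertion. □

**Theorem 2 (One-sided limits):** Under the hypotheses of Theorem 1, suppose that the rank of $B$ is constant near $t_0$. Then $\omega$ has one-sided limits at $t_0$, and
$$|\omega(t)-\omega(t_0\pm)|\le C\Big(\log\frac1{|t-t_0|}\Big)^{-1/2}\quad\text{as }t\to t_0\pm.\tag{8}$$
The same is true of $\ddot x$ and $\dot z$. If the rank is one, these functions extend analytically to $t_0$ from each side.

*Proof.* By Lemma 1 it suffices to treat $\mu$, and we may take $N_t(y)=|y|$. If $y(0)\ne0$, or if $y$ vanishes to the right of $0$, then $\mu$ extends analytically. By Theorem 1, the remaining case is that $y(0)=0$ and $y\ne0$ on some interval $(0,\delta)$. There $\mu=y/|y|$.

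If $r=1$, then $\mu$ is constant and (2) is analytic up to $0$. If $\dot y(0)\ne0$, then $\mu=\dot y(0)/|\dot y(0)|+O(t)$. We therefore assume that $\dot y(0)=0$. Writing $A=A(0)$ and $c=c(0)$, we get from (3)
$$A\ddot y=\mu-c+O(t).\tag{9}$$

*Step 1: the limit set.* Put $s=\log(1/t)$ and $y=t^2U(s)$. Then
$$\dot y=t(2U-U'),\qquad \ddot y=U''-3U'+2U.$$
So $U,U',U''$ are bounded. With $W$ as in Lemma 2, equation (9) becomes
$$AU''-3AU'+\nabla W(U)=O(e^{-s}).\tag{10}$$
The bounded function $\mathcal E=\frac12U'\cdot AU'+W(U)$ satisfies
$$\mathcal E'=3U'\cdot AU'+O(e^{-s}|U'|).$$
Hence $U'\in L^2$ and $\mathcal E$ has a limit $W_\infty$. Since $U''$ is bounded, $U'\to0$.

The limit set $\Omega$ of $U$ is compact and connected, and $W=W_\infty$ on it. Average (10) over intervals of length one. This shows that every nonzero point of $\Omega$ is critical for $W$, and that $0\in\Omega$ implies $|c|\le1$.

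Suppose that $|c|\le1$ and that $U_*\ne0$ is critical, and put $\mu_*=U_*/|U_*|$. Then $2AU_*=\mu_*-c$, and
$$4|AU_*|^2=|\mu_*-c|^2\le2(1-c\cdot\mu_*)=\frac{4U_*\cdot AU_*}{|U_*|}.$$
So $|U_*|$ is bounded away from zero. By connectedness, either $0\notin\Omega$ or $\Omega=\{0\}$.

*Step 2: the case $0\notin\Omega$.* Put $X=|U'|+|\nabla W(U)|+e^{-s}$ and
$$H=W_\infty-\mathcal E+\epsilon\,\nabla W(U)\cdot AU'+Le^{-2s}.$$
For large $s$ the Hessian of $W$ is bounded along $U$. By (10),
$$(\nabla W\cdot AU')'\le-\tfrac12|\nabla W|^2+C(|U'|^2+e^{-2s}).$$
Choosing $\epsilon$ small and then $L$ large gives $H'\le-c_0X^2$. Since $H\to0$, we have $H>0$.

Lemma 2, applied on a finite cover of $\Omega$, gives $H\le CX^{4/3}$ for large $s$. Therefore
$$H'\le-c_0H^{3/2},\qquad -(H^{1/4})'\ge c_0X.$$
The first inequality gives $H\le Cs^{-2}$. The second then gives
$$\int_s^\infty|U'|\le CH(s)^{1/4}\le Cs^{-1/2}.$$
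Thus $U$ converges to a nonzero critical point at this rate. As $\mu=U/|U|$, estimate (8) follows.

*Step 3: the case $\Omega=\{0\}$.* Here $y=o(t^2)$ and $|c|\le1$. Write $|y|_A=(y\cdot Ay)^{1/2}$ and $\rho=|y|_A$. By (9),
$$\rho''\ge\frac{y\cdot A\ddot y}{\rho}\ge\frac{|y|}{\rho}(1-c\cdot\mu)-Ct.\tag{11}$$
If $|c|<1$, this gives $\rho\ge c_0t^2$, a contradiction. Hence $|c|=1$ and $\rho''\ge-Ct$.

Put $P=c\cdot Ay/|c|_A$. Then
$$P''=-\frac{1-c\cdot\mu}{|c|_A}+O(t),$$
and so $P\le Ct^3$. Moreover
$$1-\frac P\rho=\frac12\Big|\frac y{|y|_A}-\frac c{|c|_A}\Big|_A^2$$
is comparable to $|\mu-c|^2=2(1-c\cdot\mu)$.

For $0<\theta\le1/2$, put $Q_\theta=(1-\theta)\rho-P$. The preceding estimates give constants $c_1,C_1>0$, independent of $\theta$, such that
$$Q_\theta''\ge c_1\theta-C_1t\quad\text{wherever }Q_\theta>0.$$

Suppose that $t$ is small, that $Q_\theta(t)>0$ and that $c_1\theta\ge4C_1t$. On $(0,2t]$ we then have $Q_\theta''\ge c_1\theta/2$ wherever $Q_\theta$ is positive. Since $Q_\theta(0)=0$, convexity after the last zero preceding $t$ gives $Q_\theta'(t)>0$. So $Q_\theta$ stays positive up to $2t$, and
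$$2\rho(2t)\ge Q_\theta(2t)\ge\tfrac14c_1\theta t^2.\tag{12}$$

First take $\theta=1/2$. As $\rho=o(t^2)$, inequality (12) is impossible for small $t$. Hence $Q_{1/2}\le0$ near $0$, which gives $\rho\le2P\le Ct^3$.

Now take $\theta=Lt$ with $L$ a large constant. Again (12) is impossible, so $1-P(t)/\rho(t)\le Lt$. Therefore $|\mu-c|\le Ct^{1/2}$, which is stronger than (8). □

## 4. FRITZ JOHN TYPE DUALITY

We first show that (8) cannot be improved. Consider the following problem in the plane, in which $B$ is the identity.

**(E):** Minimize
$$\int_0^1\Big\{\frac{\dot x_1^2}{8}+\frac{\dot x_2^2}{4}-\frac{x_1}{2}+(x_1^2+x_2^2)^{1/2}\Big\}dt$$
subject to
$$x(0)=0,\qquad x(1)=\beta.$$

**Theorem 3 (Sharpness):** Let $|\beta|<1/2$ and $\beta_2\ne0$. Then (E) has a unique optimal solution $\bar x$, which is $C^{1,1}$, and a unique multiplier $\bar\omega$. There is $t_0\in(0,1)$ such that $\bar x$ vanishes exactly on $[0,t_0]$, $\bar\omega(t_0+)=(1,0)$, and
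$$\lim_{t\downarrow t_0}\Big(\log\frac1{t-t_0}\Big)^{1/2}|\bar\omega_2(t)|=\sqrt{3/2}.\tag{13}$$

*Proof.* The functional is continuous, coercive and strictly convex on the $H^1$ arcs with these boundary values. Its unique minimizer $x$ satisfies
$$A\ddot x=\omega-c,\qquad \omega\in\partial|x|,\qquad A=\operatorname{diag}(\tfrac14,\tfrac12),\qquad c=(\tfrac12,0).$$
So $x$ is $C^{1,1}$, and $\omega$ is determined by $x$.

Put $\rho=|x|_A$, so that $\rho\le|x|/\sqrt2$. Where $x\ne0$,
$$\rho''\ge\frac{|x|-x_1/2}{\rho}\ge\frac1{\sqrt2}.$$
Hence the zero set is an interval $[0,t_0]$ with $t_0<1$. The same inequality gives $(1-t_0)^2\le2|\beta|<1$. So $t_0>0$ and $\dot x(t_0)=0$. From now on we measure time from $t_0$ and write $x=t^2U(s)$ as before.

Since $|c|<1$, Step 3 in the proof of Theorem 2 excludes $U\to0$. By Step 2, $U$ converges to a nonzero solution of
$$\frac{U_1+1}2=\frac{U_1}{|U|},\qquad U_2=\frac{U_2}{|U|}.$$
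If $U_2\ne0$, these equations give $|U|=U_1=1$, which is impossible. The only solutions are therefore $(1,0)$ and $(-3,0)$.

For $t>0$, the function $x_2$ solves the linear equation $\ddot x_2=2x_2/|x|$. If it vanished at some $t_1>0$, multiplication by $x_2$ and integration would give $x_2=0$ on $[0,t_1]$. Uniqueness would then give $\beta_2=0$. By symmetry we may thus assume that $x_2>0$ for $t>0$, and then $x_2$ is convex.

Suppose that $U\to(-3,0)$. Then $\ddot x_2\le x_2/t^2$ on some interval $(0,\delta)$. The finite positive number $m=\sup_{(0,\delta)}x_2/t^2$ would satisfy $m\le m/2$, by two integrations. Hence $U\to(1,0)$.

Write $U=(1+\sigma,\eta)$, where $\eta>0$. The equations are
$$\sigma''-3\sigma'+2\sigma=4(\omega_1-1)=-2\eta^2(1+o(1)),\tag{14}$$
$$\eta''-3\eta'=q\eta,\qquad q=\frac2{|U|}-2\to0.\tag{15}$$

The function $\chi=\eta'/\eta=2-t\dot x_2/x_2$ is at most $1$, by convexity of $x_2$. It satisfies $\chi'=q+3\chi-\chi^2$. Fix $\delta\in(0,1)$, and take $s$ so large that $|q|\le\delta$ from then on.

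- If $\chi\ge\delta$ at such a time, then $\chi'\ge\delta$ thereafter. This contradicts $\chi\le1$.
- If $\chi\le-\delta$ at such a time, then $\chi'\le-\chi^2$ thereafter. So $\chi$ blows up in finite time, which contradicts $\eta>0$.

Thus $\chi\to0$. In particular $\eta(s+\xi)/\eta(s)\to1$ for each fixed $\xi\ge0$, and this ratio is at most $e^{\xi/4}$ for large $s$.

The homogeneous solutions of (14) are spanned by $e^s$ and $e^{2s}$, while $\sigma$ is bounded. Variation of constants and dominated convergence give
$$\sigma(s)=\int_0^\infty(e^{-\xi}-e^{-2\xi})\,4(\omega_1-1)(s+\xi)\,d\xi=-\eta(s)^2(1+o(1)),$$
where $\omega_1$ is regarded as a function of $s$. Hence $|U|=1-\frac12\eta^2(1+o(1))$ and $q=\eta^2(1+o(1))$.

Since $\eta'$ is bounded, (15) gives in the same way
$$\eta'(s)=-\int_0^\infty e^{-3\xi}(q\eta)(s+\xi)\,d\xi=-\tfrac13\eta(s)^3(1+o(1)).$$
So $(\eta^{-2})'\to2/3$, and $s\eta^2\to3/2$. As $\omega_2=\eta/|U|$, this proves (13). □

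The example extends to every rank $r\ge2$. Add coordinates with kinetic terms $\dot x_j^2$ and zero boundary values, and include them under the square root. The arc $(\bar x,0)$ with multiplier $(\bar\omega,0)$ still satisfies (1), so it is the unique optimal solution.

For (CEP), the dual of [2] reads as follows. The differential equation is understood in the sense of distributions.

**($\mathrm{F_rCED}$):** Maximize
$$\int_I\{f(t,u,\dot u)+u^TB\omega\}\,dt$$
subject to
$$u(a)=\alpha,\qquad u(b)=\beta,$$
$$\tau(f_x+B\omega)+h_x^Tz=\frac d{dt}(\tau f_v+h_v^Tz),$$
$$\int_Iz^Th\,dt\ge0,\qquad \omega^TB\omega\le1,\qquad \tau\ge0,\qquad (\tau,z(t))\ne0,$$
where $f$, $h$ and their derivatives are evaluated along $u$.

**Theorem 4 (Strong duality):**

(a) Let an optimal solution $\bar x$ of (CEP) be a normal extremal. Assume (A1)–(A3) and that $B$ has constant rank. Then there is a dual feasible point with $u=\bar x$, $\tau=1$ and the same objective value. At this point $\bar x$ is piecewise $C^2$, $z$ is piecewise $C^1$, and $\omega$ is piecewise continuous and satisfies (8). The point is dual optimal whenever weak duality holds. If the rank is one, $\omega$ is piecewise analytic.

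(b) For problem (E), with $\beta$ as in Theorem 3, the supremum of the dual over smooth $\omega$ equals the primal minimum. This value is attained only when $\omega=\bar\omega$ almost everywhere. In particular, it is not attained by a piecewise smooth, piecewise Hölder or piecewise Dini continuous $\omega$.

*Proof.* In (a), feasibility and equality of the objective values follow from (1). The regularity follows from Theorems 1 and 2.

In (b) there is no $z$, so we may take $\tau=1$. For a dual feasible pair $(u,\omega)$, the arc $u$ is the unique minimizer of the strictly convex functional $\int(f+x\cdot\omega)$ with the given boundary values. Since $|\omega|\le1$,
$$\int_0^1\{f(u,\dot u)+u\cdot\omega\}\le\int_0^1\{f(\bar x,\dot{\bar x})+\bar x\cdot\omega\}\le\int_0^1\{f(\bar x,\dot{\bar x})+|\bar x|\}.$$
Equality throughout forces $u=\bar x$. Then $\omega=A\ddot{\bar x}+c=\bar\omega$, and (13) excludes the stated classes.

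Mollifying $\bar\omega$ gives smooth $\omega_j$ with $|\omega_j|\le1$ and $\omega_j\to\bar\omega$ in $L^2$. The solutions of $A\ddot u_j=\omega_j-c$ with the given boundary values converge to $\bar x$ in $C^1$. So their dual values converge to the primal minimum. □

Part (b) shows that Theorems 1 and 3 of [2] fail with piecewise smooth $\omega$, even for a strictly convex problem with no constraint other than the boundary values.

Neither analyticity nor (A3) can be dropped from our results.

(i) Let $\phi\ge0$ be a $C^\infty$ function with a prescribed closed zero set. Take $n=1$, $B=1$ and $f=\dot x^2/2+(\ddot\phi-1)x$. Then $x=\phi$, $\omega=1$ satisfy (1). So for $C^\infty$ data the square root can vanish on an arbitrary closed set.

(ii) On $[-1,1]$, take
$$x=(x^1,x^2)\in\mathbb C^2,\qquad h=\dot x^1-x^2,\qquad f=\tfrac12|\dot x^2|^2,\qquad N_t=|x^1|.$$
Then (A1) and (A2) hold and (A3) fails. The extremal equation is $d^4x^1/dt^4=-\omega$. It is solved by $x^1=t^{4+i\sqrt5}/126$, $\omega=t^{i\sqrt5}$ for $t>0$, continued by zero for $t\le0$. This multiplier has no right limit at $0$. The spiral is of the kind described in [5].

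We have not treated active inequality constraints. At a point where the rank of $B$ drops, we have proved Theorem 1 but not the existence of one-sided limits.

## 5. PROBLEMS WITH NATURAL BOUNDARY VALUES

Let $(\mathrm{CEP_N})$ be (CEP) without the conditions $x(a)=\alpha$ and $x(b)=\beta$. Its normal extremals satisfy (1) and $p(a)=p(b)=0$. The proofs of Theorems 1 and 2 use no boundary condition, so both theorems hold for $(\mathrm{CEP_N})$.

The rate remains sharp. Let $\bar x$ be as in Theorem 3, put $\pi=A\dot{\bar x}(1)$, and replace the smooth part $f$ of the integrand of (E) by
$$\tilde f=f-\pi\cdot x-t\,\pi\cdot\dot x.$$
The added terms form a total derivative, so the Euler–Lagrange equation is unchanged. The new momentum $A\dot{\bar x}-t\pi$ vanishes at $t=0$ and at $t=1$. By convexity, $\bar x$ is optimal for the problem with free end points. Its only multiplier is again $\bar\omega$, which satisfies (13).

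## REFERENCES

[1] Chandra, S., Craven, B. D., & Husain, I. (1985). A class of nondifferentiable continuous programming problems. *J. Math. Anal. Appl., 107*, 122–131.

[2] Husain, I., Ahmed, A., & Shah, A. R. (2013). Fritz John type duality in nondifferentiable continuous programming with equality and inequality constraints. *Studies in Mathematical Sciences, 7*(1), 1–14.

[3] Weir, T., & Mond, B. (1986). Sufficient Fritz John optimality conditions and duality for nonlinear programming problems. *Opsearch, 23*, 129–141.

[4] Berkovitz, L. D., & Pollard, H. (1967). A non-classical variational problem arising from an optimal filter problem. *Arch. Rational Mech. Anal., 26*, 281–304.

[5] Zelikin, M. I., & Borisov, V. F. (1994). *Theory of chattering control.* Birkhäuser.

[6] Agrachev, A. A., & Motta, M. (2026). Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

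[7] Andersson, J., Shahgholian, H., Uraltseva, N. N., & Weiss, G. S. (2015). Equilibrium points of a singular cooperative system with free boundary. *Adv. Math., 280*, 743–771.

[8] Adams, D., & Simon, L. (1988). Rates of asymptotic convergence near isolated singularities of geometric extrema. *Indiana Univ. Math. J., 37*, 225–254.

[9] Colombo, M., Spolaor, L., & Velichkov, B. (2018). A logarithmic epiperimetric inequality for the obstacle problem. *Geom. Funct. Anal., 28*, 1029–1061.

[10] Figalli, A., & Serra, J. (2019). On the fine structure of the free boundary for the classical obstacle problem. *Invent. Math., 215*, 311–366.

[11] Weiss, G. S. (1999). A homogeneity improvement approach to the obstacle problem. *Invent. Math., 138*, 23–50.

[12] Haraux, A., & Jendoubi, M. A. (1998). Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations, 144*, 313–320.

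[13] Gao, B., Liu, X., Chen, X., & Yuan, Y. (2016). On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv:1611.08781.

[14] Clarke, F. H. (1983). *Optimization and nonsmooth analysis.* Wiley.

[15] Kato, T. (1976). *Perturbation theory for linear operators* (2nd ed.). Springer.

[16] van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J., 84*, 497–540.
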